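# An analysis on the prevalence of negative curvature around overlap singularities in multi-layer neural-network learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mizutani and Dreyfus proved that the Hessian of the training error is indefinite wherever two hidden nodes overlap, provided that a certain residual correlation $e$ is non-zero. That condition fails on the plateaus of local minima that overlaps create. We remove it by analyzing the vicinity of the singularity. At any overlap of active nodes, in any hidden layer of a smooth network and for any data, at least $5/6$ of all perturbation directions lead to a Hessian with a negative eigenvalue. The constant $5/6$ is the best possible. We also determine exactly which outgoing weights force this fraction to be $1$. When $k$ nodes with fan-in $N$ and fan-out $M$ overlap, almost every small perturbation of size $\varepsilon$ produces at least $k-1-\min(M,N)$ eigenvalues below $-c\varepsilon^2$, and the order $\varepsilon^2$ is optimal.

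## 1 Introduction

Take any multilayer perceptron (MLP), and single out $k\ge2$ nodes of one hidden layer. Node $j$ has incoming weights $v_j\in\mathbb R^N$ (including a threshold, if any) and outgoing weights $p_j\in\mathbb R^M$. Write $P=[p_1,\dots,p_k]$, $V=[v_1,\dots,v_k]$ and $\theta=(P,V,w)\in\mathbb R^n$, where $w$ holds all other weights.

On $m$ data, a node with incoming weights $v$ produces the vector $h(v,w)\in\mathbb R^m$ with entries $\phi(z_d(w)^Tv)$, where $z_d$ is the input to the layer on datum $d$. The objective function therefore has the form

$$E(\theta)=L(Y,w),\qquad Y=\sum_{j=1}^k p_j\,h(v_j,w)^T. \tag{1}$$

We assume only that $L$ and $h$ are twice continuously differentiable. The depth, the loss and the data are otherwise arbitrary.

We suppress $w$, use primes on $h$ for derivatives in $v$, and write $S[x]$ for the value of a quadratic form $S$ at $x$. With $R\equiv\partial L/\partial Y$, define the $M\times N$ matrices

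$$e_j(\theta)\equiv R\,h'(v_j),\qquad\text{so that}\qquad \nabla_{v_j}E=e_j^Tp_j. \tag{2}$$

Consider a direction that moves $P$ by $A=[a_1,\dots,a_k]$ and $V$ by $B=[b_1,\dots,b_k]$. By the chain rule, the curvature along it is

$$\nabla^2E(\theta)[A,B]=\partial_Y^2L[\dot Y]+\sum_j\left(2a_j^Te_jb_j+p_j^TR\,h''(v_j)[b_j]\right), \tag{3}$$

$$\dot Y=\sum_j\left(a_jh(v_j)^T+p_j\,(h'(v_j)b_j)^T\right). \tag{4}$$

A point $\theta^*$ with $v_1=\dots=v_k$ is an *overlap singularity*. There the $e_j$ have a common value $e$. For a pair of nodes feeding one linear output under squared error, the main theorem of Mizutani & Dreyfus (Theorem 1 in [1]) states that $\nabla^2E(\theta^*)$ is indefinite if $e\neq0$. They also argue that indefiniteness is typical near singular points. Their theorem does not establish this, because Eq.(2) forces $e=0$ at every stationary overlap of their model that has a non-zero outgoing weight.

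The singular points themselves have been studied closely. Fukumizu & Amari [2] showed that duplicating a node creates a line of stationary points, which may contain local minima. This was extended to several copies, several outputs and deep networks in [3, 4, 5, 6], and used for growing networks in [7]. Recently, Ding, Li & Sun [8] classified minima and saddles on such plateaus for one hidden layer. Gradient flow does converge to the minima in experiments [9]. No analysis of the Hessian *at* such a point can find negative curvature.

Less is known about nearby points. Safran, Yehudai & Shamir [10] studied an over-parameterized ReLU teacher–student problem. They found a point of negative curvature in each neighborhood of a differentiable global minimum. Liu, Zhu & Belkin [11] proved local non-convexity at zero-error solutions when some output has a Hessian of rank above $2m$. These are existence statements at global minima. Small negative eigenvalues near valleys are also discussed in [12].

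We measure how much of the vicinity has negative curvature. Call $\xi\in\mathbb R^n$ *negative* if, for some $c>0$,

$$\lambda_{\min}\left(\nabla^2E(\theta^*+\varepsilon\xi)\right)\le-c\,\varepsilon^2\quad\text{for all small }\varepsilon>0. \tag{5}$$

Let $\Pi(\theta^*)$ be the probability that a standard Gaussian $\xi$ is negative. Equivalently, it is the fraction of negative directions on the unit sphere. Put $H\equiv\nabla^2E(\theta^*)$, and call node $j$ *active* if the rows of $H$ belonging to $v_j$ are not all zero. Some such condition is needed, since $E$ can be locally convex when $\phi$ is locally constant.

For active nodes we prove that $\Pi\ge5/6$ (Theorem 1), count the negative eigenvalues (Theorem 2), and give a criterion for $\Pi=1$ (Theorem 3). Section 3 shows that the constant and the criterion are exact. We assume neither stationarity nor non-degeneracy of $\theta^*$. For the model of [1] with $\phi'>0$, the bounds on $\Pi$ do not even require activity.

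## 2 Negative curvature in the vicinity of an overlap

At $\theta^*$, define symmetric $N\times N$ matrices by

$$D(a)[b]\equiv a^TR\,h''[b],\qquad D_j\equiv D(p_j),\qquad D_*\equiv D(p)\ \text{ with }\ p\equiv\sum_jp_j.$$

The map $a\mapsto D(a)$ is linear. The matrices $e$ and $D_*$ appear in [2, 3, 4], and $D_*$ is the splitting matrix of [7] and the inner Hessian of [8].

We use three standard facts. The last is due to Finsler [13].

**Lemma 1**: *Let $Q,Q_0,Q_1$ be quadratic forms on a finite-dimensional space.*

*(a) If $Q\le0$ on a $\nu$-dimensional subspace that meets $\ker Q$ only in $0$, then $Q$ has at least $\nu$ negative eigenvalues.*

*(b) If $Q\succeq0$ and $Q[x]=0$, then $x\in\ker Q$.*

*(c) If $Q_0\succeq0$ and $Q_1$ is positive definite on $\ker Q_0$, then $Q_0+tQ_1\succ0$ for all small $t>0$.*

### 2.1 Case 1: $e\ne0$

Here the argument of [1] extends directly; see [3, 4] for stationary points.

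**Proposition 1**: *$H$ has at least $(k-1)\operatorname{rank}e$ eigenvalues of each sign. So does the Hessian at all nearby points.*

**Proof:** Take $B=0$ and $A\mathbf 1=0$, with all $a_j$ in a fixed complement of $\ker e^T$. These directions form a space of dimension $(k-1)\operatorname{rank}e$. On it $\dot Y=0$, so the form in Eq.(3) vanishes. The pairing of $(A,0)$ with $(0,B')$ is $\sum_ja_j^Te\,b_j'$, so $(A,0)$ is in the kernel only if $A=0$. Apply Lemma 1(a) to $\pm H$, and use continuity. □

### 2.2 Case 2: $e=0$, and the limiting Hessian block

Let $U=[u_1,\dots,u_k]$ be the $V$-part of $\xi$. Since $e_j$ is continuously differentiable,

$$e_j(\theta^*+\varepsilon\xi)=\varepsilon F_j+o(\varepsilon),$$

with $F_j$ linear in $\xi$. Differentiating Eq.(2) gives

$$(F_i-F_j)^Ta=D(a)(u_i-u_j),\qquad g_j\equiv F_j^Tp_j=(H\xi)_{v_j}. \tag{6}$$

In particular, if node $j$ is active, then $g_j\ne0$ for all $\xi$ outside a proper subspace.

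For $M\times N$ matrices, let $K(Z,Z')\equiv\partial_Y^2L(Zh'^T,Z'h'^T)$, evaluated at $\theta^*$. This form need not be positive semi-definite. When $\xi$ moves only $V$, we have

$$a^TF_jb=K(PU^T,ab^T)+u_j^TD(a)b. \tag{7}$$

**Lemma 2**: *On the pairs $(A,B)$ with $A\mathbf 1=0$, define*

$$Q_\xi[A,B]\equiv K[Z]+\sum_j\left(2a_j^TF_jb_j+D_j[b_j]\right),\qquad Z\equiv AU^T+PB^T. \tag{8}$$

*If $Q_\xi$ has $\nu$ negative eigenvalues, then $\nabla^2E(\theta^*+\varepsilon\xi)$ has at least $\nu$ eigenvalues below $-c\varepsilon^2$, for some $c>0$ and all small $\varepsilon>0$.*

**Proof:** Evaluate Eq.(3) at $\theta^*+\varepsilon\xi$ along $(A,\varepsilon B)$. Because $\sum_ja_j=0$, Eq.(4) gives $\dot Y=\varepsilon Zh'^T+o(\varepsilon)$. The curvature is thus $\varepsilon^2(Q_\xi[A,B]+o(1))$, uniformly over unit vectors $(A,B)$. Since $\|(A,\varepsilon B)\|\le\|(A,B)\|$ for $\varepsilon\le1$, the min-max principle gives the claim. □

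The directions with $Z=0$ are those that would leave a linear layer unchanged to first order. (For related uses of approximate symmetry, see [14].) By Eq.(8), such a direction belongs to $\ker Q_\xi$ exactly when

$$F_j^Ta_j+D_jb_j=0\ \text{ for all }j,\qquad\text{and}\qquad F_1b_1=\dots=F_kb_k. \tag{9}$$

### 2.3 Two overlapping nodes: the constant 5/6

The constant comes from the following dimension-free inequality.

**Lemma 3**: *Let $W$ and $X$ be independent centered Gaussian vectors, possibly degenerate, in a Euclidean space. If $W$ is not almost surely zero, then*

$$\Pr\left\{\|W+X\|\le\tfrac12\|W\|\right\}\le\tfrac16 .$$

**Proof:** Put $\widetilde W=\frac{\sqrt3}2W$ and $\tau=\frac{2-\sqrt3}{2+\sqrt3}=\tan^2\frac\pi{12}$. Expanding the squares shows that the event is $\Psi\le0$, where

$$\Psi\equiv\|X+\widetilde W\|^2-\tau\|X-\widetilde W\|^2 .$$

Write $X$ and $\widetilde W$ as linear images of independent standard Gaussian vectors $x$ and $y$, and view $\Psi$ as a quadratic form in $(x,y)$. Its trace is positive. The form $\Psi^-(x,y)\equiv\Psi(x,-y)$ has the same spectrum, and

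$$\Psi+\tau\Psi^-=(1-\tau^2)\|X+\widetilde W\|^2\succeq0 .$$

By the min-max principle, the $i$th largest eigenvalue of $-\Psi$ is at most $\tau$ times the $i$th largest eigenvalue of $\Psi$. Diagonalizing $\Psi$ therefore gives

$$\Pr\{\Psi\le0\}\le\Pr\{\|g\|^2\le\tau\|\tilde g\|^2\}.$$

Here $g,\tilde g$ are independent centered Gaussian vectors with a common diagonal covariance, which lists the positive eigenvalues of $\Psi$.

The pair $(g\cos\omega+\tilde g\sin\omega,\ -g\sin\omega+\tilde g\cos\omega)$ has the same law for every $\omega$. We may thus average over $\omega$ with $g,\tilde g$ fixed. Let $l_1\ge l_2\ge0$ be the eigenvalues of their $2\times2$ Gram matrix; almost surely $l_1>0$. After a shift of $\omega$, the two squared norms are $l_2+(l_1-l_2)\sin^2\omega$ and $l_2+(l_1-l_2)\cos^2\omega$. The event becomes

$$(1-\tau)l_2+(l_1-l_2)(\sin^2\omega-\tau\cos^2\omega)\le0 .$$

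This requires $\tan^2\omega\le\tau$, which holds on one sixth of the circle. □

**Theorem 1**: *If at least one of the overlapping nodes is active, then $\Pi(\theta^*)\ge5/6$.*

**Proof:** Absorb all but two of the nodes into $w$, so that $k=2$ and node 1 is active. If $H$ has a negative eigenvalue, then $\Pi=1$ by continuity. Assume therefore that $H\succeq0$; hence, $e=0$ by Proposition 1. By Lemma 2, it suffices to prove $\Pr\{Q_\xi\succeq0\}\le1/6$.

Put $q=p_1-p_2$, $\delta=\frac12(u_1-u_2)$ and $\bar F=\frac12(F_1+F_2)$. In the variables $a_1=-a_2=a/2$, $b_1=b+s$ and $b_2=b-s$, Eqs.(6) and (8) give

$$Q_\xi=K[a\delta^T+qs^T+pb^T]+2a^T\bar Fs+2\delta^TD(a)b+2s^TD(q)b+D_*[s]+D_*[b]. \tag{10}$$

The direction $(a,s,b)=(p,0,-\delta)$ has value $-D_*[\delta]$. Thus

$$Q_\xi\succeq0\ \Longrightarrow\ D_*[\delta]\le0. \tag{11}$$

Let $H_0[s,b]$ be the form in Eq.(10) at $a=0$. It is the $V$-block of $H$ in the new variables, so $H_0\succeq0$. Define symmetric matrices $\Gamma$ and $G$ by

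$$\Gamma[s]\equiv H_0[s,0]=K[qs^T]+D_*[s],\qquad G[s]\equiv\min_bH_0[s,b].$$

They do not depend on $\xi$, and $0\preceq G\preceq\Gamma$.

Split $\xi$ orthogonally into the part $(u_1,u_2)=(\delta,-\delta)$ and a remainder. By Eq.(7),

$$\bar F^Tq=(\Gamma-D_*)\delta+X,$$

where $X$ is linear in the remainder and hence independent of $\delta$. For $a=\alpha q$, Eq.(10) equals

$$H_0[s+\alpha\delta,b]-D_*[s+\alpha\delta]+D_*[s]+2\alpha q^T\bar Fs.$$

Minimizing over $b$ yields

$$G[s]+2\alpha s^T(W+X)+\kappa\alpha^2,\qquad W\equiv(G+\Gamma-2D_*)\delta,\quad\kappa\equiv G[\delta]-D_*[\delta]. \tag{12}$$

*First suppose $G+\Gamma-2D_*\neq0$.* We may assume that $Q_\xi\succeq0$ has positive probability. On this event, Eq.(12) forces $W+X\in\operatorname{range}G$. That is a linear condition on $\xi$, so it holds for all $\xi$. Since $W$ and $X$ depend on complementary parts of $\xi$, each takes its values in $\operatorname{range}G$. Give that space the Euclidean norm $\|y\|^2=y^TG^+y$, where $G^+$ is the pseudo-inverse.

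Let $Q_\xi\succeq0$. Minimizing Eq.(12) over $s$ at $\alpha=1$ gives $\|W+X\|^2\le\kappa$. Moreover, $\kappa\ge G[\delta]\ge0$ by Eq.(11), and $\delta^TW\ge2\kappa$ because $\Gamma\succeq G$. By the Cauchy–Schwarz inequality,

$$4\kappa^2\le(\delta^TW)^2\le G[\delta]\,\|W\|^2\le\kappa\|W\|^2 .$$

Hence $\|W+X\|^2\le\kappa\le\frac14\|W\|^2$, and Lemma 3 gives the bound $1/6$.

*Now suppose $2D_*=G+\Gamma$.* Then $D_*\succeq0$. If $D_*\ne0$, Eq.(11) shows that $Q_\xi\succeq0$ has probability zero.

If $D_*=0$, then $\Gamma=0$, and Lemma 1(b) gives $H_0[s,b]=H_0[0,b]=K[pb^T]$. This form is not identically zero, because $H\succeq0$ and node 1 is active. The direction $(p,0,-\delta)$ now has value zero, so it lies in $\ker Q_\xi$ whenever $Q_\xi\succeq0$. Pairing it with $(0,s,0)$ gives

$$\bar F^Tp=D(q)\delta .$$

This linear condition on $\xi$ is non-trivial. Indeed, take $u_1=u_2=b$ with $K[pb^T]\ne0$ and all other components zero. Then $\delta=0$, whereas $p^T\bar Fb=K[pb^T]$ by Eq.(7). So $Q_\xi\succeq0$ again has probability zero. □

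### 2.4 Several overlapping nodes: the number of negative eigenvalues

Suppose $e=0$. For a set $T$ of nodes, let

$$\mathcal Y_T\equiv\{y\in\mathbb R^k:\ \mathbf 1^Ty=0,\ \ y_j=0\text{ for }j\in T\}.$$

Given $y^0\in\mathcal Y_T$ and $y^j\in\mathcal Y_T$ for $j\in T$, consider the direction

$$A=p\,(y^0)^T+\sum_{j\in T}p_j(y^j)^T,\qquad b_l=-Uy^0\ \ (l\notin T),\qquad b_j=-U(y^0+y^j)\ \ (j\in T). \tag{13}$$

It has $A\mathbf 1=0$, $Z=0$, and $a_j=0$ for $j\in T$. Put $\chi=\sum_{j\in T}(Uy^j)^TD_jUy^0$. Using Eq.(6) for the first sum, we find

$$\sum_l2a_l^TF_lb_l=-2D_*[Uy^0]-2\chi,\qquad \sum_lD_l[b_l]=D_*[Uy^0]+2\chi+\sum_{j\in T}D_j[Uy^j].$$

The cross terms cancel, leaving

$$Q_\xi=-D_*[Uy^0]+\sum_{j\in T}D_j[Uy^j]. \tag{14}$$

**Theorem 2**: *Let all $k$ nodes be active, and let $\rho=\operatorname{rank}P\le M$. For every $\xi$ outside a finite union of proper subspaces, $\nabla^2E(\theta^*+\varepsilon\xi)$ has at least $k-1-\min(\rho,N)$ eigenvalues below $-c\varepsilon^2$, for some $c>0$ and all small $\varepsilon>0$.*

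**Proof:** By Proposition 1 we may assume $e=0$. Take any $\xi$ with all $g_l\neq0$. Each $F_l^T$ is then non-zero on the column space of $P$. Hence that space contains a vector $a$ with $F_l^Ta\neq0$ for all $l$. By Lemma 2, it suffices to count negative eigenvalues of $Q_\xi$.

*The bound $k-1-N$.* The directions $(ay^T,0)$ with $\mathbf 1^Ty=0$ and $Uy=0$ form a space of dimension at least $k-1-N$. On it $Z=0$ and $Q_\xi=0$. By Eq.(9), it meets $\ker Q_\xi$ only in $0$, so Lemma 1(a) applies.

*The bound $k-1-\rho$.* Assume $\rho<k$. By Carathéodory's theorem for cones, $p$ is a non-negative combination of linearly independent columns of $P$. Extend these to a basis $\{p_j\}_{j\in T}$ of the column space. Then

$$D_*=\sum_{j\in T}\lambda_jD_j\ \text{ with }\lambda_j\ge0,\qquad a=\sum_{j\in T}x_jp_j,\qquad\dim\mathcal Y_T=k-1-\rho .$$

Write $\mathcal Y_T=\mathcal Y_0\oplus\mathcal Y_1$, where $\mathcal Y_0=\{y\in\mathcal Y_T:D_jUy=0\text{ for all }j\in T\}$. Let the form $y\mapsto D_j[Uy]$ have $\nu_j$ negative eigenvalues on $\mathcal Y_1$. It is negative definite on a subspace $\mathcal S_j\subset\mathcal Y_1$ of dimension $\nu_j$, and non-negative on a subspace of codimension $\nu_j$ in $\mathcal Y_1$. Let $\mathcal S_0$ be the intersection of the latter subspaces. Then $D_*[Uy]\ge0$ on $\mathcal S_0$, and $\dim\mathcal S_0+\sum_j\nu_j\ge\dim\mathcal Y_1$.

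In Eq.(13), take $y^0\in\mathcal S_0$ and $y^j=s^j+x_jy$, with $s^j\in\mathcal S_j$ and $y\in\mathcal Y_0$. These parameters form a space of dimension at least $k-1-\rho$. By Eq.(14),

$$Q_\xi=-D_*[Uy^0]+\sum_{j\in T}D_j[Us^j]\le0 .$$

Suppose the resulting direction lies in $\ker Q_\xi$. Its value is zero, so all $s^j=0$. For $j\in T$, Eq.(9) gives $D_jUy^0=0$; hence, $y^0\in\mathcal Y_0\cap\mathcal Y_1=\{0\}$. For $l\notin T$, Eq.(9) now gives $y_lF_l^Ta=0$; hence, $y=0$. The parametrization is thus injective, and its image meets $\ker Q_\xi$ only in $0$. Lemma 1(a) applies again. □

### 2.5 When almost every perturbation has negative curvature

Call the pair $(P,N)$ *exceptional* if $k\le N+1$ and one of the following holds:

**(i)** The columns of $P$ are linearly independent.

**(ii)** $\ker P$ is spanned by a vector with positive entries and, if $k\ge3$, its largest entry occurs only once.

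**Theorem 3**: *If all $k$ nodes are active and $(P,N)$ is not exceptional, then $\Pi(\theta^*)=1$.*

**Proof:** We may assume $e=0$. Theorem 2 covers $k\ge\min(\rho,N)+2$. In the remaining case, $k\le N+1$ and $\ker P$ is spanned by one vector $c$. Choose its sign and number the nodes so that $c_1=\max_jc_j>0$. Since (ii) fails, we can also arrange one of the following:

- $c_2=\min_jc_j\le0$, in which case we put $\gamma=c_2$.
- All $c_j>0$, $k\ge3$ and $c_2=c_1$, in which case we put $\gamma=0$.

In both cases, the numbers $\mu_0\equiv-c_1\gamma$ and $\mu_j\equiv(c_1-c_j)(c_j-\gamma)$ are non-negative, and $\mu_1=\mu_2=0$.

Let $\iota_j$ denote the $j$th unit vector. Put $\Delta=u_1-u_2$ and $T=\{3,\dots,k\}$. For $j\in\{0\}\cup T$, let $X_j$ be the direction in Eq.(13) with $y^j=\iota_1-\iota_2$ and all other $y$'s zero. Also let $X_c=(0,\Delta c^T)$, which has $Z=0$. Their values are

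$$Q_\xi[X_0]=-D_*[\Delta],\qquad Q_\xi[X_j]=D_j[\Delta],\qquad Q_\xi[X_c]=\sum_jc_j^2D_j[\Delta].$$

Since $c_j^2-\mu_0+\mu_j=(c_1+\gamma)c_j$ for $1\le j\le k$, we obtain

$$Q_\xi[X_c]+\mu_0Q_\xi[X_0]+\sum_{j\ge3}\mu_jQ_\xi[X_j]=(c_1+\gamma)\,D(Pc)[\Delta]=0. \tag{15}$$

Discard the null set of $\xi$ on which $g_1=0$. If $D_1\neq0$, also discard the null set on which $D_1\Delta=0$. Suppose $Q_\xi\succeq0$ for a remaining $\xi$. Eq.(15) and Lemma 1(b) put $X_c$ in $\ker Q_\xi$, so Eq.(9) gives $c_1D_1\Delta=0$. Therefore $D_1=0$, and Eq.(6) gives $F_2^Tp_1=g_1\ne0$.

If $k\ge3$, use Eq.(13) with $T=\{1\}$, $y^0=0$ and $y^1=\iota_2-\iota_3$. This direction has value zero, so it lies in the kernel. Eq.(9) at node 2 then gives $F_2^Tp_1=0$, a contradiction.

If $k=2$, then $p_1\neq0$ implies $c_2<0$, and so $D_2=-(c_1/c_2)D_1=0$. The direction $(0,g_1c^T)$ has $Z=0$ and value zero. Eq.(9) gives $c_1F_1g_1=c_2F_2g_1$. Multiplying by $p_1^T$ gives $(c_1-c_2)\|g_1\|^2=0$, again a contradiction.

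Thus $Q_\xi$ has a negative eigenvalue almost surely, and Lemma 2 applies. □

We now return to the setting of [1].

**Corollary**: *Consider an MLP with thresholds, one linear output, squared error, and $\phi'>0$. Let $k\ge2$ nodes of the last hidden layer overlap at $\theta^*$. For all data and all weights, $\Pi(\theta^*)\ge5/6$. Moreover, $\Pi(\theta^*)=1$ unless $k=2$ and $p_1p_2<0$. Every Hessian of this model with a negative eigenvalue is indefinite.*

**Proof:** Let $p_0$ be the output threshold. The last claim follows from $\partial^2E/\partial p_0^2=m>0$.

The threshold entry of $\partial e_j/\partial p_0$ is $\sum_d\phi'(z_d^Tv_j)>0$. If all $p_j\ne0$, all nodes are therefore active, and Theorems 1 and 3 apply. With $M=1$, the only exceptional case is $k=2$ with $p_1p_2<0$.

Suppose instead that $p_1=0$, say. We may assume $e=0$. The same derivative shows that $F_1\ne0$ almost surely. Choose $b_1$ with $F_1b_1\ne0$, and set $A$ and all other $b_j$ to zero. This direction has $Z=0$ and value zero, but violates Eq.(9). By Lemma 1(b), $Q_\xi$ has a negative eigenvalue. □

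**Example 1**: In Example 2 of [1], a logistic node is split into two equal halves, and the Hessian is positive semi-definite. The entry $\partial^2E/\partial v_1\partial v_2=p_1p_2\sum_dx_d^2\phi'(vx_d)^2$ is non-zero, so both nodes are active. Theorem 3 gives $\Pi=1$.

**Example 2**: Consider Blum's line [15] in the nine-weight 2-2-1 logistic XOR network, with $p_1=p_2\ne0$ and $v_1=v_2=0$. The residuals sum to zero, so the Hessian entry coupling $p_0$ to the threshold of node $j$ is $p_j\phi'(p_0+p_1)^2\ne0$. Again $\Pi=1$, although $e$ and $D_*$ both vanish.

### 2.6 Attraction implies negative curvature

Learning trajectories are not random perturbations. The next identity applies to them, and supplies three explicit directions to test.

At a point $\theta$ near $\theta^*$, put $\Delta=v_1-v_2$. For $i=1,2$, let $X_i$ have $a_1=p_i$, $a_2=-p_i$, $b_i=-\Delta$, and all other components zero. Here the $p_i$ are the weights at $\theta$. Let $X_3=X_1+X_2$.

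**Theorem 4**: *As $\theta\to\theta^*$,*

$$\sum_{i=1}^3\nabla^2E(\theta)[X_i]=-2\Delta^T(\nabla_{v_1}E-\nabla_{v_2}E)+o(\|\Delta\|^2). \tag{16}$$

*The first term on the right is $\frac{d}{dt}\|\Delta\|^2$ under gradient flow. Hence, for each $\mu>0$, the following holds throughout some neighborhood of $\theta^*$: wherever $\frac d{dt}\|\Delta\|^2\le-\mu\|\Delta\|^2$, one of the $X_i$ has curvature at most $-\frac\mu4\|\Delta\|^2$.*

**Proof:** By Taylor's theorem, $\dot Y=O(\|\Delta\|^2)$ along each $X_i$, so the first term of Eq.(3) is $O(\|\Delta\|^4)$. Also, $a^T(e_1-e_2)\Delta=D(a)[\Delta]+o(\|\Delta\|^2)$ for bounded $a$. Up to $o(\|\Delta\|^2)$, the three curvatures are therefore

$$-2p_1^Te_1\Delta+D_1[\Delta],\qquad 2p_2^Te_2\Delta+D_2[\Delta],\qquad-(D_1+D_2)[\Delta].$$

Add them and use Eq.(2). □

## 3 One-hidden-layer examples showing sharpness

In this section the network has one hidden layer and linear outputs, and $E=\frac12\|R\|^2$, where $R$ is the residual matrix. We now need the entire Hessian.

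Let $e=0$. Every direction can be written uniquely as $(A+\varepsilon a_0\iota_1^T,\ \varepsilon B,\ \varepsilon\eta)$ with $A\mathbf 1=0$. The computation in Lemma 2 shows that $\varepsilon^{-2}$ times its curvature at $\theta^*+\varepsilon\xi$ converges to

$$\widehat Q_\xi=\left\|Zh'^T+a_0h^T+J\eta\right\|^2+\sum_j\left(2a_j^TF_jb_j+D_j[b_j]\right)+S[\eta]. \tag{17}$$

Here $J\eta$ is the first derivative of the outputs along $\eta$ at $\theta^*$, and $S[\eta]$ is their second derivative paired with $R$. No further cross terms occur, because different hidden nodes contribute additively to the outputs.

The form $\widehat Q_\xi$ is continuous in $\xi$. When it is non-degenerate, $\nabla^2E(\theta^*+\varepsilon\xi)$ has the same inertia for all small $\varepsilon$.

### 3.1 Sums of exponentials: the constant, the count and the order

**Theorem 5**: *The model $f(x)=\sum_{j=1}^kp_j\exp(v_jx)$ with three data has overlap singularities that are local minima, have all nodes active, and have the following properties for small $\varepsilon>0$.*

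*(a) For $k=2$, the probability of those $\xi$ for which $\nabla^2E(\theta^*+\varepsilon\xi)\succ0$ can be made arbitrarily close to $1/6$.*

*(b) For each $k\ge2$, there is a non-empty open set of $\xi$ for which this Hessian has exactly $k-2$ negative eigenvalues.*

*(c) For every $\xi$, its smallest eigenvalue is at least $-C\varepsilon^2$ for some $C$.*

**Proof:** Fix $0<t<1$. Take all $v_j=0$, and $p_1>0>p_2,\dots,p_k$ with sum $p=t^3$. Take the inputs $\bar x-\ell,\ \bar x,\ \bar x+\ell$, where

$$3\bar x=\frac{\sqrt3}{2t},\qquad 2\ell^2=\frac{1+t}{t^3}.$$

Then $\sigma\equiv\sum_dx_d^2=(1+\frac54t)/t^3$. Choose the targets so that the residuals are $(-1,2,-1)/(2\ell^2)$. The point is stationary, with $e=0$ and $D_j=-p_j$. The nodes are active because $\partial^2E/\partial v_i\partial v_j=p_ip_j\sigma\ne0$ for $i\neq j$. If $\zeta$ is the sum of the $P$-components of $\xi$, then

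$$F_j=3\bar x\zeta+\sigma\sum_ip_iu_i-u_j. \tag{18}$$

The numbers $p_jb_j-a_jF_j$ sum to $Z$. Write them as $p_jZ/p+\beta_j$, with $\sum_j\beta_j=0$. Then $a_0$, $Z$, $(\beta_j)$ and $A$ are independent coordinates, and completing squares in Eq.(17) gives

$$\widehat Q_\xi=\left\{3(a_0+\bar xZ)^2+\frac{Z^2}{t^2}\right\}+\left\{-\sum_{j=1}^k\frac{\beta_j^2}{p_j}\right\}+\sum_{j=1}^k\frac{F_j^2}{p_j}\,a_j^2. \tag{19}$$

The first bracket is positive definite. So is the second, because

$$\beta_1^2\le\Big(\sum_{j>1}|p_j|\Big)\sum_{j>1}\frac{\beta_j^2}{|p_j|}\qquad\text{and}\qquad\sum_{j>1}|p_j|<p_1 .$$

Thus $H$ is positive definite on a complement of the directions $(A,0)$ with $A\mathbf 1=0$. Along those directions $E$ stays constant and stationary, so $\theta^*$ is a local minimum.

For (c), Lemma 1(c) shows that $\widehat Q_\xi+C'\|A\|^2\succ0$ for large $C'$. The curvature is then at least $-C'\varepsilon^2\|A\|^2$ for small $\varepsilon$, and $A$ is a fixed linear function of the direction.

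For (b), suppose that all $F_j\ne0$ and that $|F_2/F_1|$ is small. By Eq.(18), this holds on a non-empty open set of $\xi$. The last form in Eq.(19) lives on a space of dimension $k-1$. It is negative definite on the hyperplane $a_1=0$, and positive at $A=(\iota_1-\iota_2)^T$. It is therefore non-degenerate, with exactly $k-2$ negative eigenvalues.

For (a), take $p_1=(t^3+t^2)/2$ and $p_2=(t^3-t^2)/2$. By Eq.(19), $\widehat Q_\xi\succ0$ exactly when $(1-t)F_1^2>(1+t)F_2^2$. Write $u_{1,2}=\bar u\pm\delta$, so that $F_{1,2}=\bar F\mp\delta$. The condition becomes

$$\Phi^2+2\Phi\delta+t^2\delta^2<0,\qquad\Phi\equiv t\bar F=\tfrac{\sqrt3}2\zeta+\tfrac54t^2\bar u+\left(1+\tfrac54t\right)\delta .$$

As $t\to0$, the left side tends to $(X+\delta)(X+3\delta)$, where $X=\frac{\sqrt3}2\zeta$. The variables $X$ and $\delta$ are independent centered Gaussians with variances $3/2$ and $1/2$. Hence $X/(\sqrt3\,\delta)$ is standard Cauchy, and the probability tends to

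$$\frac1\pi\left(\arctan\sqrt3-\arctan\frac1{\sqrt3}\right)=\frac16 .\qquad\square$$

### 3.2 Tanh networks: every exceptional configuration occurs

**Theorem 6**: *Let $(P,N)$ be exceptional. There are a one-hidden-layer tanh MLP, a finite data set, and a stationary overlap of $k$ active nodes with outgoing weights $P$ and fan-in $N$, such that the following holds. For every $\xi$ in a non-empty open set, $\nabla^2E(\theta^*+\varepsilon\xi)\succ0$ for all small $\varepsilon>0$. In particular, $\Pi(\theta^*)<1$.*

**Proof:** We first build a network in which the relevant quantities can be prescribed, and then choose them.

*The network and the data.* For $N\ge2$, let $z=(1,x)$ with $x\in\mathbb R^{N-1}$. Define $v^0,\dots,v^N$ by $z^Tv^l=x_1+l$. The $k$ overlapping nodes have incoming weights $v^0$. Add $N$ auxiliary nodes with incoming weights $v^1,\dots,v^N$ and non-zero outgoing weights. Consider the functions

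$$1,\qquad\phi(z^Tv^l),\quad z_\alpha\phi'(z^Tv^l)\quad(0\le l\le N),\qquad z_\alpha z_\beta\phi''(z^Tv^0),\qquad z_\alpha z_\beta z_\gamma\phi'''(z^Tv^0),$$

with $\alpha\le\beta\le\gamma$. They are linearly independent. To see this, fix the other inputs and continue a linear relation to complex $x_1$. The function $\phi^{(r)}(x_1+l)$ has poles of order $r+1$ on the infinite set $-l+i\pi(\mathbb Z+\frac12)$, and these sets are disjoint for different $l$. The polynomial coefficient of the highest derivative vanishes on that set, so it vanishes identically. Descend in $r$.

For $N=1$, take $z=x$, $v^0=1$ and $v^1=\sqrt2$. The same argument applies.

Choose finitely many inputs on which these functions remain independent. Below, $h'$, $h''$ and $h'''$ without an argument are evaluated at $v^0$. The vectors $h'^Th(v)$, for $v\in\mathbb R^N$, span $\mathbb R^N$. Indeed, differentiating an identity $y^Th'^Th(v)\equiv0$ at $v^0$ gives $h'y=0$, and so $y=0$. By analyticity, we may move $v^1,\dots,v^N$ slightly so that the vectors $h'^Th(v^l)$, $l\ge1$, form a basis. A small move preserves the independence above.

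Choose the targets so that $R=tR_0$, where $R_0$ annihilates $\mathbf 1$ and all $h(v^l)$ and $h'(v^l)$. By independence, $R_0h''$ and $R_0h'''$ can be prescribed freely. Thus $D=tD^0$, for any desired linear map $a\mapsto D^0(a)$. The point is stationary, with $e=0$. For small $t$ the nodes are active, since $\nabla_{v_j}^2E=\|p_j\|^2h'^Th'+D_j$ and an exceptional $P$ has no zero column.

Take $u_j=\iota_j$ for $j<k$, and $u_k=0$. This is possible because $k\le N+1$. We have

$$a^TF_j=a^TF+u_j^TD(a),\qquad F\equiv\dot Rh',$$

where $\dot R$ is the derivative of $R$ along $\xi$. By the basis property, the components of $\xi$ along the auxiliary outgoing weights can give $F$ any value.

We shall take $F$ proportional to $t$. Then Eq.(17) has the form $Q_0+tQ_1$, where $Q_0$ is the squared norm. By independence, $\ker Q_0=\{Z=0,\ a_0=0,\ \eta=0\}$. By Lemma 1(c) and continuity in $\xi$, it suffices to make $Q_1$ positive definite on this kernel.

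*All cases except $k=2$ with $p_2=-p_1$.* Take $F=0$. Let $b_{ij}$ be the $j$th entry of $b_i$. Split each $y\in\mathbb R^N$ into its first $k-1$ entries $y'$ and the remainder $y''$. The condition $Z=0$ gives $a_j=-\sum_ip_ib_{ij}$ for $j<k$. So $B$ determines $A$, and

$$Q_1=\sum_iD^0_i[b_i]-2\sum_{j<k}\sum_ib_{ij}\,u_j^TD_i^0b_j. \tag{20}$$

In case (ii), number the nodes so that $\ker P$ is spanned by $(c_1,\dots,c_{k-1},1)$ with $0<c_i<1$. In case (i), put $c_i=0$. In both cases $p_1,\dots,p_{k-1}$ are independent, and for a scalar $\beta$ we prescribe

$$D_i^0[y]=-y_i^2+\beta\|y'\|^2-\|y''\|^2\qquad(i<k).$$

In case (i), also prescribe $D_k^0[y]=\beta\|y'\|^2$; here $Z=0$ forces all $b_i''=0$. In case (ii), linearity gives $D_k^0=-\sum_{i<k}c_iD_i^0$; here $Z=0$ forces $b_i''=c_ib_k''$.

In both cases, Eq.(20) at $\beta=0$ equals

$$\sum_{j<k}\left\{(b_{jj}-c_jb_{kj})^2+c_j(1-c_j)\left(b_{kj}^2+\|b_k''\|^2\right)\right\}\ge0 .$$

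On the kernel of this form, $b_{jj}=0$ for $j<k$ and all $b_i''=0$. In case (ii), $b_k=0$ as well. On that kernel the coefficient of $\beta$ in Eq.(20) is $\sum_i\|b_i\|^2$. By Lemma 1(c), $Q_1$ is positive definite on $\ker Q_0$ for small $\beta>0$.

*The case $k=2$ with $p_2=-p_1$.* Take $F=-t\,p_1u_1^T$, $R_0h''=0$, and $p_1^TR_0h'''[y,y,y]=y_1\|y\|^2$. This case needs a different scaling: let the $V$-components of a direction be $\varepsilon s+\sqrt\varepsilon\,y$ and $\sqrt\varepsilon\,y$.

At $\theta^*+\varepsilon\xi$, for any $\xi$, the quantities $p_1+p_2$, $v_1-v_2$ and $Rh''(v_j)$ are $O(\varepsilon)$, and $e_1-e_2=O(\varepsilon^2)$. So $y$ contributes $O(\varepsilon^{3/2})$ to $\dot Y$. All its contributions to the curvature are then $O(\varepsilon^{5/2})$, except

$$\varepsilon\sum_jp_j^TRh''(v_j)[y]=\varepsilon^2t\,p_1^TR_0h'''[u_1-u_2,y,y]+O(\varepsilon^3).$$

The limiting form is thus continuous in $\xi$. At our $\xi$, it is the direct sum of $\frac t3(\|y\|^2+2y_1^2)$ and the form in Eq.(17) restricted to $(b_1,b_2)=(s,0)$. In the latter, $Z=0$ means $a_1=\alpha p_1$ and $s=-\alpha u_1$ for a scalar $\alpha$, and then $Q_1=2\alpha^2\|p_1\|^2$. Lemma 1(c) makes the limiting form positive definite for small $t$. □

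## 4 Summary

The condition $e\neq0$ of [1] can be dropped once the vicinity of an overlap is examined. Around any overlap of active nodes in a smooth network, at least five sixths of all directions lead to negative curvature, and no larger constant is valid. The fraction is forced to be one exactly when $(P,N)$ is not exceptional. The number of negative eigenvalues grows at least linearly with the number of overlapping nodes. Our count is exact for a single output; we do not claim that it is exact for every $k$ when $M>1$.

These results concern curvature, and do not say that $E$ can be reduced below $E(\theta^*)$. The singular point may be a local minimum, as in Theorem 5. A negative eigenvalue observed near a plateau is therefore not, by itself, evidence of a saddle. Theorem 4 shows that one appears whenever gradient flow draws two nodes together at a fixed positive rate close enough to the singularity.
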